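# Bandits with Knapsacks and Controlled Restarts: Minimax Regret without Tail or Budget Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for budget-constrained bandits rest on two hypotheses: the consumption of a trial has bounded range or bounded moments, and the budgets are large in comparison. We show that both can be dropped when a running task can be interrupted. The regret is then governed by one number, the largest ratio $\kappa$ between the cost of a reset and the resources already spent on the task. For $K$ arms, $d$ resources, $T$ trials and $m=K+d$, the minimax regret over all distributions and all budgets is, up to logarithmic factors, $\sqrt{mT}$ if $\kappa\le1$ and $m^{1/(1+\kappa)}T^{\kappa/(1+\kappa)}$ if $\kappa>1$. For $K\ge d\log T$ we determine it up to constants, and find an extra factor $\sqrt{\log(eT/K)}$ exactly at $\kappa=1$. The upper bounds extend to arbitrary finite classes of restart rules that depend on contexts and trajectories. Under a time constraint, they extend to the continuum of all restart times, with no smoothness condition on the distributions. Finally, for a continuous nondecreasing resetting time $C(t)$, we prove that sublinear worst-case regret is possible for every number of arms if and only if $\int^\infty dt/C(t)=\infty$.

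## 1. Introduction

Many decision processes spend resources on a task for a random length of time and are paid only if the task finishes. Randomized search is the standard example. Its running times are often heavy-tailed (Gomes et al., 1998), and the usual remedy is to abandon a long run and begin again (Luby et al., 1993). Cayci, Eryilmaz and Srikant (2020b) formulated the joint choice of an arm and a restart time as a bandit problem, in which a reset may take as long as the run that it ends. Their guarantees assume that completion times have a finite fourth moment. This excludes the distributions for which restarts matter most.

In this paper, we ask what the ability to restart is worth to a learner when nothing is assumed about the tails. We study the question for bandits with knapsacks with any number of resources. Without restarts, the worst-case regret in that model is linear. We show that if a reset costs at most $\kappa$ times what the task has consumed, then the optimal rate is

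$$
\Psi_\kappa(m,N)\asymp
\begin{cases}
\sqrt{mN}, & \kappa<1,\\[2pt]
\sqrt{mN\log(eN/m)}, & \kappa=1,\\[2pt]
m^{1/(1+\kappa)}N^{\kappa/(1+\kappa)}, & \kappa>1,
\end{cases}
\qquad N\ge m. \tag{1}
$$

Here $N$ is the number of trials, and $m$ is the number of arms plus the number of resources, up to logarithms. The budgets do not appear. Thus cheap resets make an arbitrary knapsack problem about as easy as an unconstrained bandit with bounded rewards. For $\kappa>1$, (1) is the rate of heavy-tailed bandits with a bounded moment of order $1+1/\kappa$ (Bubeck et al., 2013), although no moment is assumed. The critical value $\kappa=1$ is exactly the largest one allowed by Cayci et al. (2020b).

### 1.1 Related Work

For bandits with knapsacks with consumption in $[0,1]$, Badanidiyuru et al. (2018) proved that the optimal regret is, up to logarithms,

$$
\min\Big\{\mathtt{OPT},\ \sqrt{K\,\mathtt{OPT}}+\mathtt{OPT}\sqrt{K/B_{\min}}\Big\}, \tag{2}
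$$

where $B_{\min}$ is the smallest budget. For a class $\Pi$ of contextual policies, Agrawal et al. (2016) obtained $\tilde O\big((1+\mathtt{OPT}/B_{\min})\sqrt{KT\log|\Pi|}\big)$. The small-budget bounds of Chzhen et al. (2023) scale with the norm of the optimal dual variable. Cayci et al. (2020a) allow unbounded consumption of one resource, given a moment of order above two. In none of these models can a pull be interrupted.

Learning with interruptions was studied by Cayci et al. (2019, 2020b), Sharoff et al. (2020), and Bengs and Hüllermeier (2020), chiefly through gap-dependent bounds for finitely many restart times. For a compact interval of restart times, Cayci et al. (2020b) proved an asymptotic $O(\sqrt{\tau\log\tau})$ bound at time horizon $\tau$, assuming that the reward rate is smooth and unimodal. Our bounds are worst-case bounds and do not replace the gap-dependent ones. Cancellation with known distributions appears in the stochastic knapsack literature (Gupta et al., 2011).

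We use several known ideas. Running an adversarial bandit algorithm against changing resource prices follows Immorlica et al. (2019). The regularizers are those of Auer et al. (2002), Audibert and Bubeck (2009), and Foster et al. (2016). Obtaining a random threshold from a differential equation is the method of randomized ski rental (Karlin et al., 1994). Our estimator for censored feedback draws on feedback graphs (Alon et al., 2017), implicit exploration (Kocák et al., 2014), and the truncation of small probabilities (Allen-Zhu et al., 2018).

Our contributions are the following.

- We construct a random cutoff that, on every outcome, loses only a small fraction of the reward and earns a surplus proportional to the square of the priced consumption. The surplus pays for every second-moment term in the regret analysis.
- We give three algorithms that never exceed the budgets and whose regret bounds do not depend on them:
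  - CAP-B has regret $\tilde O(\sqrt{(K+d)\mathtt{OPT}})$ for $\kappa\le1$, so the second term of (2) disappears.
  - CAP-T has regret $O(\Psi_\kappa(K+d\log T,T))$.
  - CAP-E competes with any finite class $\Pi$ of restart rules, with regret $\tilde O(\Psi_\kappa(K\log|\Pi|+d,T))$.
- We prove lower bounds in $K$, $d$ and $T$ that match up to logarithms, and up to constants when $K\ge d\log T$. The transition at $\kappa=1$ already occurs with two arms and time as the only resource.
- For general resetting times, we characterize by an integral test when learning is possible at all.

### 1.2 Notation

We write $x\wedge y$ and $x\vee y$ for the minimum and maximum, $(x)_+=x\vee0$, and $\mathbb I$ for an indicator. Vector inequalities are coordinatewise. The constants in $O$, $\Omega$, $\Theta$ and $\asymp$ depend only on $\kappa$. The symbol $\tilde O$ also hides logarithmic factors.

## 2. System Setup

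There are $K$ arms, $d$ resources with budgets $B\in(0,\infty)^d$, and at most $T\ge2$ trials. The *outcome* of a trial consists of a context and, for each arm $k$, the following:

- a completion time $X_k\in(0,\infty)$ and a reward $R_k\in[0,1]$;
- the consumption $A_k(t)\in\mathbb R_+^d$ up to age $t$, which is continuous and nondecreasing with $A_k(0)=0$;
- the cost $C_k(t)\in\mathbb R_+^d$ of a reset at age $t$;
- possibly a further signal that evolves with $t$.

Outcomes are i.i.d. across trials, with an unknown law. The components of an outcome may depend on one another arbitrarily. We make one assumption on the law.

**Assumption 1.** For a known $\kappa\ge0$, we have $C_k(t)\le\kappa A_k(t)$ for all $k$ and $t$.

In each trial, the controller sees the context and starts an arm $k$. It observes $A_k$, $C_k$ and the signal as they evolve, and it learns $X_k$ and $R_k$ only on completion. It may interrupt at any stopping time $\nu\in[0,\infty]$. The consumption and reward are then

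$$
U_k(\nu)=A_k(X_k\wedge\nu)+C_k(\nu)\,\mathbb I\{X_k>\nu\},\qquad V_k(\nu)=R_k\,\mathbb I\{X_k\le\nu\}.
$$

Taking $\nu=0$ skips the trial. Let $U_n$ and $V_n$ be the consumption and reward of trial $n$. A policy is *admissible* if $\sum_{n\le T}U_n\le B$ almost surely. Its total reward is $\mathtt{REW}=\sum_{n\le T}V_n$.

A *restart rule* $\pi$ maps the context to an arm and specifies a stopping time $\sigma_\pi$ for that arm. We write $U_\pi$ and $V_\pi$ for its consumption and reward. Fix a finite class $\Pi$ of at least two rules, one of which always skips. The basic example is $\Pi_0$, which consists of the skipping rule and the $K$ rules that run a fixed arm to completion.

**Definition 1 (Oracle Policy).** An oracle policy knows the law of the outcomes. Before each trial it selects a rule from $\Pi$, using the past and its own randomness. It may abandon one trial at any age, with no reward and no reset cost. Its *expected* total consumption must be at most $B$.

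Let $\mathtt{OPT}$ be the supremum of the expected rewards of oracle policies, and let

$$
\mathtt{REG}=\mathtt{OPT}-\mathbb E[\mathtt{REW}].
$$

This benchmark dominates the two customary ones: the best dynamic policy over $\Pi$ that is stopped when a budget runs out, and the linear programming relaxation. The learner may interrupt at ages that no rule in $\Pi$ uses. In the special case of the next section, the benchmark has the same freedom.

## 3. Application: Restarts under a Time Constraint

In the *time-constrained model*, time is the only resource: $d=1$, $A_k(t)=t$ and $B=\tau\ge2$. There are no contexts or signals, and the resetting times $C_k$ are known continuous functions. The number of trials is unlimited, the process stops at time $\tau$, and tasks completed by then are paid. This is the model of Cayci et al. (2020b) with all restart times in $[0,\infty]$ allowed. They also credit the trial in progress at time $\tau$, which changes the reward by at most one.

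We normalize time so that $X_k\ge1$. For a local search solver, the unit is one flip. The law of $(X_k,R_k)$ is otherwise arbitrary, and $\mathbb E[X_k]$ may be infinite. Regret in this model is measured against $\mathtt{OPT}^\star(\tau)$, the supremum of the expected rewards of *all* policies that know the law.

A restart time below $1$ gives neither reward nor information. Deleting such trials cannot hurt a policy, so at most $\lceil\tau\rceil$ trials need to be considered.

## 4. An Upper Bound for the Optimal Reward

The usual duality bound involves $\mathbb E[U_\pi]$, which may be infinite here. We use a truncated version. Let $\rho=B/T$.

**Proposition 2 (Upper Bound for OPT).** For every oracle policy with expected reward $G$, there is a distribution $p^*$ on $\Pi$ such that, for all $\lambda\in\mathbb R^d_+$, $c\in[0,1]$ and $L>0$,

$$
\sum_\pi p^*(\pi)\,\mathbb E\big[cV_\pi-(\lambda\cdot U_\pi)\wedge L\big]+\lambda\cdot\rho\ \ge\ \frac{cG-L}{T}.
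$$

*Proof.* Let $\pi_n$ be the rule selected for trial $n$, and put $p^*(\pi)=T^{-1}\sum_n\mathbb P(\pi_n=\pi)$. Evaluating $\pi_n$ on the $n$-th outcome, we have

$$
cV_n-\lambda\cdot U_n\le cV_{\pi_n}-(\lambda\cdot U_{\pi_n})\wedge L+L\,\mathbb I\{\text{trial } n \text{ is abandoned}\}.
$$

Sum over $n$ and take expectations. The left side is at least $cG-\lambda\cdot B$. On the right side, $\pi_n$ is independent of the $n$-th outcome, and at most one trial is abandoned. ∎

The truncation forgives all cost above $L$. We show next that a controller who can restart nearly attains this forgiving payoff while paying its costs in full.

## 5. Finiteness of Near-Optimal Restart Times

Assumption 1 remains true when $\kappa$ is increased. In the definitions below and in all upper bounds, we therefore replace $\kappa$ by $\kappa\vee\frac12$. In particular, $1+\kappa\le3\kappa$. For $0<\xi\le1$, define

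$$
h(\xi)=\frac{(2\kappa-1)\xi^{1/\kappa}-\xi}{2(\kappa-1)}\quad(\kappa\ne1),\qquad h(\xi)=\xi+\frac\xi2\log\frac1\xi\quad(\kappa=1).
$$

Set $h(0)=0$ and $h(\xi)=1$ for $\xi>1$. Differentiation on $(0,1]$ gives

$$
h(\xi)-\kappa\xi h'(\xi)=\frac\xi2,\qquad h''(\xi)=-\frac{2\kappa-1}{2\kappa^2}\,\xi^{1/\kappa-2}\le0. \tag{3}
$$

Since $h(1)=1$, it follows that on $(0,1]$

$$
h(\xi)\ge\xi,\qquad \kappa\xi h'(\xi)\ge h(\xi)/2. \tag{4}
$$

Thus $h$ is concave and nondecreasing on $[0,\infty)$. The rate function is

$$
\Psi_\kappa(m,N)=\min_{M\ge1}\big\{mM+N\,h(1/M)\big\}. \tag{5}
$$

It is nondecreasing, concave and homogeneous of degree one. Balancing its two terms gives (1).

For $M\ge1$, let

$$
F_M(y)=h\Big(\frac{1+\kappa y}{M}\Big),\qquad y\ge0.
$$

This is the distribution function of a law on $[0,y_M]$, where $y_M=(M-1)/\kappa$. Its only atom is at $0$ and has mass $h(1/M)$.

**Lemma 3 (Balance Identity).** For $0\le y\le y_M$,

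$$
\int_0^yF_M(v)\,dv-\int_{[0,y]}(1+\kappa v)\,dF_M(v)=\frac{(1+\kappa y)^2-1}{4\kappa M}-h(1/M).
$$

*Proof.* The two sides agree at $y=0$. By (3), both have derivative $(1+\kappa y)/(2M)$. ∎

The first integral is the running cost saved by a cutoff drawn from $F_M$. The second bounds the lost reward and the reset cost.

**Proposition 4 (Universal Random Cutoff).** Fix an outcome, a rule $\pi$, prices $\lambda\in\mathbb R^d_+$ and $M\ge1$. Draw $Z\sim F_M$. Follow $\pi$, but interrupt its arm $k$ as soon as $\lambda\cdot A_k(t)\ge Z$. Let $V$ be the resulting reward and $Y$ the priced consumption, including any reset. Then $Y\le3M$, and

$$
\mathbb E_Z\Big[V-Y-\frac{Y^2}{36\kappa M}\Big]\ \ge\ \big(1-h(1/M)\big)V_\pi-(\lambda\cdot U_\pi)\wedge3M.
$$

*Proof.* Write $F=F_M$, $y=\lambda\cdot A_k(X_k\wedge\sigma_\pi)$ and $\bar y=y\wedge y_M$. Let $z=\lambda\cdot U_\pi-y$ if $y<y_M$, and $z=0$ otherwise. Assumption 1 gives

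$$
\bar y+z\le(\lambda\cdot U_\pi)\wedge3M,\qquad Y\le(1+\kappa)\bar y\le3\kappa\bar y\le3M.
$$

If $Z>\bar y$, the rule is unaffected and $V-Y=V_\pi-\bar y-z$. Otherwise $V-Y\ge-(1+\kappa)Z$. Hence

$$
\begin{aligned}
\mathbb E_Z[V-Y]&\ge(1-F(\bar y))(V_\pi-\bar y)-z-(1+\kappa)\int_{[0,\bar y]}v\,dF(v)\\
&=V_\pi-\bar y-z+\int_0^{\bar y}F(v)\,dv-\int_{[0,\bar y]}(1+\kappa v)\,dF(v)+(1-V_\pi)F(\bar y)\\
&\ge\big(1-h(1/M)\big)V_\pi-\bar y-z+\frac{(\kappa\bar y)^2}{4\kappa M}.
\end{aligned}
$$

The equality is integration by parts. The last step uses Lemma 3 and $F(\bar y)\ge h(1/M)$. Finally, $(\kappa\bar y)^2\ge Y^2/9$. ∎

**Remark 5 (The role of $\kappa$).** A deterministic cutoff cannot have this property, because a task may finish just after it. The exponent in $h$ comes from the Pareto law of index $1+1/\kappa$. Under that law, the expected remaining time at age $t$ equals the resetting time $\kappa t$. Its variance is finite exactly when $\kappa<1$, which explains where the transition lies.

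## 6. Online Learning Algorithms

### 6.1 Resource Prices

All three algorithms take a parameter $M\ge1$ and set $a=72\kappa M$. They keep one account for each resource, and price the resource inversely to its balance:

$$
s_1=\rho,\qquad s_{n+1}=s_n-U_n+\rho,\qquad \lambda_{n,i}=a/s_{n,i}. \tag{6}
$$

Trial $n$ is *active* if $\lambda_n\cdot\rho\le1$. Otherwise it is skipped. We write $Y_n=\lambda_n\cdot U_n$. The cutoffs will ensure $Y_n\le3M$, so no trial can empty an account.

In an active trial, the algorithm uses the distribution

$$
p_n=\arg\min_p\Big\{\eta\sum_{j<n}\langle p,\hat\ell_j\rangle+\phi(p)\Big\} \tag{7}
$$

on $\Pi$. Here $\hat\ell_j$ is a vector of loss estimates, equal to zero for inactive trials. We specify $\eta$, $\phi$ and $\hat\ell_j$ for each algorithm below.

### 6.2 Small Classes of Rules: CAP-B

The CAP-B Algorithm applies Proposition 4 directly. Let $m=(|\Pi|+d)\log(T+1)$.

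> **Algorithm 1: CAP-B.** Run phases $j=0,1,\dots$ until trial $T$ is over.
>
> 1. Put $N_j=2^jm$. Let $M=M_j$ minimize $mM+N_jh(1/M)$ subject to $h(1/M)\le1/4$.
> 2. Start (6) and (7) afresh, with $\phi(p)=-\sum_\pi\log p(\pi)$ and $\eta=1/(2a)$.
> 3. In each active trial, draw $\pi_n\sim p_n$ and run it as in Proposition 4 with prices $\lambda_n$. Set
> $$W_n=V_n-Y_n-2Y_n^2/a,\qquad \hat\ell_n(\pi)=-W_n\,\mathbb I\{\pi=\pi_n\}/p_n(\pi).$$
> 4. End the phase when the reward collected in it reaches $N_j$.

**Theorem 6 (Regret Upper Bound for CAP-B).** For every law satisfying Assumption 1 and all budgets, CAP-B is admissible and

$$
\mathtt{REG}=O\Big(\Psi_\kappa\big((|\Pi|+d)\log T,\ \mathtt{OPT}\big)\Big).
$$

**Remark 7.** For $\Pi=\Pi_0$ and $\kappa<1$, this bound and the trivial bound $\mathtt{REG}\le\mathtt{OPT}$ give regret $O(\sqrt{(K+d)\,\mathtt{OPT}\log T})$. The algorithm need not know $\mathtt{OPT}$. The guarantee holds even if a single uninterrupted pull could exhaust a budget. In that regime, (2) shows that a learner who cannot interrupt has worst-case regret $\Omega(\mathtt{OPT})$.

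The proof is in Appendix B. Both the price update and the bandit update incur errors proportional to $Y_n^2/M$, and the surplus in Proposition 4 covers them.

### 6.3 General Classes of Rules: CAP-E and CAP-T

A long run reveals what every rule that stops earlier on the same arm would have earned. To use this information, we run a whole group of rules at once. In CAP-E, a group consists of the rules that choose the same arm in the current context. In CAP-T, each rule forms its own group. The parameters are as follows.

| | groups $\Gamma$ | $\phi(p)$ | $\beta$ | $J$ | $m$ |
|---|---|---|---|---|---|
| CAP-E | $K$ | $\sum_\pi p(\pi)\log p(\pi)$ | $1$ | $1+2\log M$ | $(K\log\lvert\Pi\rvert+d)\log(T+1)$ |
| CAP-T | $\lvert\Pi\rvert$ | $-2\sum_\pi\sqrt{p(\pi)}$ | $3/2$ | $1$ | $\lvert\Pi\rvert+d\log(T+1)$ |

Both algorithms use the minimizer $M$ in (5) for $\Psi_\kappa(m,T)$, and

$$
\eta=\big(208\,\kappa\,J\,\Gamma^{2-\beta}M\big)^{-1}.
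$$

Consider an active trial. Let $\alpha_k$ be the total $p_n$-weight of group $k$, and ignore empty groups. Within group $k$, let $\bar p=p_n/\alpha_k$ and

$$
M_k=1\vee\Big(M\big(1\wedge(\Gamma\alpha_k)^{2-\beta}\big)\Big).
$$

Write $X,R,A,C$ for the data of the group's arm, and let $\nu_\pi=\sigma_\pi\wedge X$. Define

$$
\begin{gathered}
y(t)=\lambda_n\cdot A(t),\qquad Q(t)=\bar p\{\pi:\nu_\pi>t\},\qquad \omega(t)=\bar p\{\pi:\nu_\pi=t\},\\
S(t)=\big(Q(t)-F_{M_k}(y(t))\big)_+,\qquad S(0-)=1.
\end{gathered}
$$

All of these are known at age $t$. The function $S$ is nonincreasing and right-continuous, and $S(X)=0$. Finally, let $b(t)=1+\lambda_n\cdot C(t)$ for $t<X$, and $b(X)=1-R$. A trial that ends at age $t\le X$ has loss $1-V_n+Y_n=y(t)+b(t)$.

> **Algorithm 2: CAP-E and CAP-T.** Maintain (6) and (7). In each active trial:
>
> 1. Draw a group $k$ with probability $\alpha_k$, and draw $u$ uniformly from $(0,1)$.
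> 2. Run the group's arm until age $\nu=\min\{t\ge0:S(t)\le u\}$.
> 3. For $\pi$ in the group, set $\hat\ell_n(\pi)=\tilde\ell(\pi)/\alpha_k$, where
> $$\tilde\ell(\pi)=\int_{[0,\nu_\pi\wedge\nu)}\frac{dy(t)}{S(t)}+\frac{b(\nu_\pi)\,\mathbb I\{\nu\ge\nu_\pi\}}{S(\nu_\pi-)\vee\omega(\nu_\pi)\vee M_k^{-2}}. \tag{8}$$
> For all other rules, set $\hat\ell_n(\pi)=0$.

The estimate (8) uses only what has been observed by age $\nu$.

**Theorem 8 (Regret Upper Bounds for CAP-E and CAP-T).** For every law satisfying Assumption 1 and all budgets, both algorithms are admissible, and

$$
\begin{aligned}
\mathtt{REG}_{\text{CAP-E}}&=O\Big(\Psi_\kappa\big((K\log|\Pi|+d)\log T,\ T\big)\Big),\\
\mathtt{REG}_{\text{CAP-T}}&=O\Big(\Psi_\kappa\big(|\Pi|+d\log T,\ T\big)\Big).
\end{aligned}
$$

The proof is in Appendix C. Its main point is that $F_{M_k}$ is *subtracted* from the weight $Q$ of the rules still running. The surplus in Lemma 3 is therefore earned in full even when $Q$ is small, which is when the importance weights are large.

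### 6.4 Continuous Set of Restart Times

**Corollary 9 (Regret against All Restart Policies).** In the time-constrained model, suppose that $C_k(t)\le\kappa t$ and $K\le\tau$. Then CAP-E with a suitable class $\Pi$ satisfies, for every law,

$$
\mathtt{OPT}^\star(\tau)-\mathbb E[\mathtt{REW}]=O\big(\Psi_\kappa(K\log^2\tau,\ \tau)\big).
$$

*Proof.* Take $T=\lceil\tau\rceil$. Cover $[1,\tau]\times[0,\kappa\tau]$ by a grid of closed squares of side $1/\tau$. For each arm $k$ and each square, take the largest $t\in[1,\tau]$, if any, for which $(t,C_k(t))$ lies in the square. These pairs $(k,t)$ and the skipping rule form $\Pi$. Thus $\log|\Pi|=O(\log\tau)$.

Every $t\in[1,\tau]$ has a representative $t'\ge t$ with $V_k(t')\ge V_k(t)$ and $U_k(t')\le U_k(t)+2/\tau$. The feedback at $t'$ determines the feedback at $t$.

Consider any policy. We may assume that its restart times lie in $[1,\tau]$. Simulate it with the representatives, abandoning the trial that would overrun the simulated clock. The simulation earns at least as much and consumes at most $\tau+4$. Running it with probability $\tau/(\tau+4)$, and otherwise skipping every trial, is an oracle policy. Since $\mathtt{OPT}^\star(\tau)\le\tau$, we get $\mathtt{OPT}\ge\mathtt{OPT}^\star(\tau)-4$. Now apply Theorem 8. ∎

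In particular, the condition $C_k(t)\le t$ of Cayci et al. (2020b) suffices for regret $\tilde O(\sqrt{K\tau})$ in this model. Their moment, compactness, unimodality and smoothness conditions are not needed. The next section shows that the constant $1$ in this condition cannot be increased.

## 7. Regret Lower Bounds and Learnability

**Theorem 10 (Regret Lower Bounds).** For every $\kappa\ge0$ there are $c,\tau_0>0$ with the following properties.

1. Consider the time-constrained model with $C_k(t)=\kappa t$, $2\le K\le\tau$ and $\tau\ge\tau_0$. For every policy, there is a law under which its expected reward is at least $c\,\Psi_\kappa(K,\tau)$ below that of always running the best arm to completion.
2. Consider the general model with $\Pi=\Pi_0$ and $2\le d\le T$. There are budgets and a law under which every admissible policy has regret at least $c\sqrt{dT}$ if $\kappa\le1$, and at least $c\,\Psi_\kappa(d,T)$ if $\kappa>1$.

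The proof is in Appendix D. Part 2 uses the fact that the oracle meets the budgets only in expectation, whereas part 1 does not. Part 1 also applies to the general model, with $T=B_1=\tau$ and the other resources unused. Combining the two parts with the bound for CAP-T gives the main result.

**Corollary 11 (Minimax Regret).** Let $\Pi=\Pi_0$, $K\ge2$ and $T\ge(K+d)\vee\tau_0$. The minimax regret over all budgets and all laws satisfying Assumption 1 equals $\Psi_\kappa(K+d,T)$ up to logarithmic factors. If $K\ge d\log T$, it is $\Theta(\Psi_\kappa(K,T))$.

The exponent in (1) tends to one as $\kappa\to\infty$. The last theorem locates the exact point at which resets become too expensive for learning.

**Theorem 12 (Integral Test for Learnability).** Consider the time-constrained model without Assumption 1. Let the restart times range over $[1,\infty]$, and let all arms have the same continuous nondecreasing resetting time $C:[1,\infty)\to(0,\infty)$. The minimax regret is $o(\tau)$ for every fixed $K$ if and only if

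$$
\int_1^\infty\frac{dt}{C(t)}=\infty.
$$

For example, learning is possible with $C(t)=t\log(1+t)$. With $C(t)=t\log^2(1+t)$ and a large enough constant number of arms, the minimax regret is linear. The proof is in Appendix E.

## 8. Conclusions

When tasks can be interrupted, the relative cost of a reset determines the worst-case regret of budget-constrained learning. We obtained the minimax rate for every value of this ratio, with no condition on the tails or the budgets, and an exact criterion for learnability under general resetting times.

Some questions remain. Logarithmic gaps persist for $K<d\log T$ and for the continuum of restart times. The algorithms need an upper bound on $\kappa$ and rely on continuous consumption between resets. CAP-E enumerates $\Pi$, and we do not know an oracle-efficient version.

## Appendix A. Tools for the Regret Analysis

Let $\mathcal F_n$ be generated by the outcomes and random draws of the first $n$ trials. Let $I_n$ indicate that trial $n$ is active. Both $I_n$ and $\lambda_n$ are $\mathcal F_{n-1}$-measurable. For a given $c\in[0,1]$, let

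$$
g_n(\pi)=cV_\pi-(\lambda_n\cdot U_\pi)\wedge3M,
$$

evaluated on the $n$-th outcome.

**Lemma 13 (Regret Decomposition).** Suppose that a policy uses (6), skips inactive trials, and ensures $Y_n\le3M$. Then its first $n$ trials consume at most $n\rho$. Suppose also that, for a stopping time $N\le T$, constants $c'$ and $D$, and every distribution $q$ on $\Pi$,

$$
\mathbb E\sum_{n\le N}I_n\langle q,g_n\rangle\le\mathbb E\sum_{n\le N}\Big(c'V_n-Y_n-\frac{Y_n^2}{a}\Big)+D. \tag{9}
$$

Then

$$
\Big(1-\frac1a\Big)\,c\,\frac{\mathtt{OPT}}{T}\,\mathbb E[N]\le c'\,\mathbb E\sum_{n\le N}V_n+D+3M+ad\log(T+1).
$$

*Proof.* We have $\sum_iU_{n,i}/s_{n,i}=Y_n/a\le1/2$. By induction, $\rho\le s_n\le n\rho$ for all $n$. The bound $s_{n+1}\ge\rho$ is the first claim.

Let $w_n=1\wedge(\lambda_n\cdot\rho)$. Then

$$
\prod_i\frac{s_{n+1,i}}{s_{n,i}}\ge\prod_i\Big(1-\frac{U_{n,i}}{s_{n,i}}\Big)\Big(1+\frac{\rho_i}{s_{n,i}}\Big)\ge\Big(1-\frac{Y_n}a\Big)\Big(1+\frac{w_n}a\Big).
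$$

Take logarithms, use $\log(1+v)\ge v-v^2$ for $v\ge-1/2$, and sum over $n$. With $\theta=1-1/a$, this gives

$$
\theta\sum_{n\le N}w_n\le\sum_{n\le N}\Big(Y_n+\frac{Y_n^2}a\Big)+ad\log(T+1). \tag{10}
$$

Now take an oracle policy with expected reward $G\le T$, and let $p^*$ be given by Proposition 2. For every $n$,

$$
\mathbb E\big[I_n\langle p^*,g_n\rangle\mid\mathcal F_{n-1}\big]+w_n\ge(cG-3M)/T. \tag{11}
$$

For an active trial, this is Proposition 2 with $L=3M$. For an inactive trial, it holds because $w_n=1$.

Let $q$ be $\theta p^*$ plus mass $1-\theta$ on the skipping rule, so that $\langle q,g_n\rangle=\theta\langle p^*,g_n\rangle$. Multiply (11) by $\theta\,\mathbb I\{n\le N\}$, sum, take expectations, and apply (9) and (10). The terms in $Y_n$ cancel. Taking the supremum over oracle policies finishes the proof. ∎

The next lemma collects standard bounds for (7).

**Lemma 14 (Regularized Leader).** For any sequence of loss vectors and any distribution $q$,

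$$
\sum_n\langle p_n-q,\hat\ell_n\rangle\le\frac{\phi(q)-\min\phi}{\eta}+\eta\sum_n\sum_\pi p_n(\pi)^\beta\,\hat\ell_n(\pi)^2
$$

in each of the following cases:

1. $\phi=\sum p\log p$, $\beta=1$ and $\hat\ell_n\ge0$;
2. $\phi=-2\sum\sqrt p$, $\beta=3/2$ and $\hat\ell_n\ge0$;
3. $\phi=-\sum\log p$, $\beta=2$ and $\eta\,p_n(\pi)\hat\ell_n(\pi)\ge-1/2$.

*Proof.* Let $D_\phi$ be the Bregman divergence of $\phi$. The basic inequality for follow-the-regularized-leader (Lattimore and Szepesvári, 2020, Chapter 28) bounds $\eta$ times the left side by

$$
\phi(q)-\min\phi+\sum_n\big(\eta\langle p_n-p_{n+1},\hat\ell_n\rangle-D_\phi(p_{n+1},p_n)\big).
$$

Maximize each summand coordinatewise over $p_{n+1}(\pi)>0$. With $p=p_n(\pi)$ and $v=\eta\hat\ell_n(\pi)$, the maxima in the three cases are

$$
p(e^{-v}-1+v),\qquad \frac{p^{3/2}v^2}{1+\sqrt p\,v},\qquad pv-\log(1+pv).
$$

Each is at most $p^\beta v^2$. ∎

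## Appendix B. Proof of Theorem 6

Proposition 4 gives $Y_n\le3M$. By Lemma 13, each phase consumes at most $\rho$ times its length, so CAP-B is admissible.

**Step 1: one phase.** Condition on the history before a phase, number its trials from $1$, and let $N$ be its length. Write $\varepsilon=h(1/M)$ and $c=1-\varepsilon$. Since $2/a=1/(36\kappa M)$, Proposition 4 shows that in an active trial

$$
\mathbb E[-\hat\ell_n(\pi)\mid\mathcal F_{n-1}]\ge\mathbb E[g_n(\pi)\mid\mathcal F_{n-1}].
$$

Since $2Y_n/a\le1/6$, we have $-\frac76Y_n\le W_n\le V_n$. Hence $W_n^2\le V_n+2Y_n^2$ and $\eta W_n\le1/2$.

Given $q$, let $q'$ mix it with the uniform distribution, giving the latter weight $1/T$. Then $\phi(q')-\min\phi\le|\Pi|\log T$. Case 3 of Lemma 14 gives

$$
\begin{aligned}
\sum_{n\le N}\langle q',-\hat\ell_n\rangle&\le\sum_{n\le N}(W_n+\eta W_n^2)+2a|\Pi|\log T\\
&\le\sum_{n\le N}\Big((1+\eta)V_n-Y_n-\frac{Y_n^2}a\Big)+2a|\Pi|\log T.
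\end{aligned}
$$

Take expectations. Since $-3M\le g_n\le1$, passing from $q'$ to $q$ costs at most $4M$ in total. Thus (9) holds with $c'=1+\eta$ and $D=2a|\Pi|\log T+4M$.

By (4), we have $(1-1/a)c/c'\ge1-\varepsilon-3/(2a)\ge1-2\varepsilon$. Lemma 13 therefore yields

$$
(1-2\varepsilon)\frac{\mathtt{OPT}}T\,\mathbb E[N]\le\mathbb E\sum_{n\le N}V_n+O(mM).
$$

In phase $j$, we have $\varepsilon\le1/4$ and the reward is at most $N_j+1$. It follows that

$$
\mathbb E\Big[\frac{\mathtt{OPT}}T\,N-\sum_{n\le N}V_n\Big]\le4\varepsilon(N_j+1)+O(mM_j)=O\big(\Psi_\kappa(m,N_j)\big).
$$

The last step holds because the constraint $h(1/M)\le1/4$ raises the minimum in (5) by at most $O(m)$.

**Step 2: summing the phases.** Every phase that starts has $N_j\le m+2\,\mathtt{REW}$. By (1), the sum of $\Psi_\kappa(m,N_j)$ over these phases is at most a constant times its last term. The phase lengths add up to $T$, so Jensen's inequality gives

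$$
\mathtt{REG}=O\big(\Psi_\kappa(m,\ m+2\,\mathbb E[\mathtt{REW}])\big).
$$

We may assume that $\mathbb E[\mathtt{REW}]\le\mathtt{OPT}$. By (5), $\Psi_\kappa(m,m+2\,\mathtt{OPT})\le2\Psi_\kappa(m,\mathtt{OPT})$. ∎

## Appendix C. Proof of Theorem 8

Fix the past, the outcome of an active trial, and the chosen group $k$. Write $F=F_{M_k}$, and let

$$
\zeta=\min\{t\ge0:S(t)=0\},\qquad\bar y=y(\zeta),\qquad x_k=1+\kappa\bar y.
$$

For $t<\zeta$ we have $F(y(t))<1$. Since $y$ is continuous and $y(0)=0$, it follows that $1\le x_k\le M_k$. We also have $\nu\le\zeta$, and $b(t)\le1+\kappa y(t)\le x_k$ for $t\le\zeta$.

**Lemma 15 (One-Trial Bounds).** With expectations taken over $u$ only:

1. $Y_n\le3x_k$;
2. $\mathbb E[\tilde\ell(\pi)]\le1-V_\pi+(\lambda_n\cdot U_\pi)\wedge3M$ for every $\pi$ in the group;
3. $\displaystyle\mathbb E[1-V_n+Y_n]+\frac{x_k^2}{4\kappa M_k}\le\sum_\pi\bar p(\pi)\mathbb E[\tilde\ell(\pi)]+3h(1/M_k)$;
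4. $\displaystyle\sum_\pi\bar p(\pi)\mathbb E[\tilde\ell(\pi)^2]\le26Jx_k^2$.

*Proof.* We have $\mathbb P(\nu>t)=S(t)$ and $\mathbb P(\nu\ge t)=S(t-)$. Put $\delta=M_k^{-2}$.

*Parts 1 and 2.* Part 1 follows from $Y_n\le(1+\kappa)\bar y$. If $\nu_\pi\le\zeta$, then

$$
\mathbb E[\tilde\ell(\pi)]\le y(\nu_\pi)+b(\nu_\pi)=1-V_\pi+\lambda_n\cdot U_\pi,
$$

and $\lambda_n\cdot U_\pi\le(1+\kappa)\bar y\le3M$. If $\nu_\pi>\zeta$, then $\mathbb E[\tilde\ell(\pi)]=\bar y\le(\lambda_n\cdot U_\pi)\wedge3M$. This proves part 2.

*The law of $\nu$.* Let $\bar\omega(t)=\omega(t)\wedge S(t-)$, viewed as a measure on finitely many points of $[0,\zeta]$. Let $d(F\circ y)$ include its atom $F(0)$ at $0$. We claim that, as measures on $[0,\zeta]$,

$$
\bar\omega\ \le\ \mathrm{Law}(\nu)\ \le\ \bar\omega+d(F\circ y). \tag{12}
$$

On $[0,\zeta)$ we have $S=Q-F\circ y$. The law of $\nu$ there is $\omega+d(F\circ y)$, and $\omega=\bar\omega$. If $\zeta>0$, then $Q(\zeta)\le F(\bar y)$ gives

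$$
S(\zeta-)=Q(\zeta-)-F(\bar y)\le\omega(\zeta),
$$

so the atom of $\nu$ at $\zeta$ equals $\bar\omega(\zeta)$. If $\zeta=0$, the atom is $1=\omega(0)+Q(0)\le\bar\omega(0)+F(0)$. This proves (12).

*Part 3.* We have

$$
\begin{aligned}
\mathbb E[y(\nu)]&=\int_0^\zeta Q\,dy-\int_0^{\bar y}F(v)\,dv,\\
\mathbb E[b(\nu)]&\le\sum_t\bar\omega(t)b(t)+\int_{[0,\bar y]}(1+\kappa v)\,dF(v),
\end{aligned}
$$

where the second line uses (12). On the other hand,

$$
\sum_\pi\bar p(\pi)\mathbb E[\tilde\ell(\pi)]=\int_0^\zeta Q\,dy+\sum_tb(t)\,\frac{\omega(t)S(t-)}{S(t-)\vee\omega(t)\vee\delta}.
$$

The fraction equals $\bar\omega(t)$ when $S(t-)\ge\delta$. By (12), the remaining ages have total $\bar\omega$-mass at most $\delta$. Hence the last sum is at least $\sum_t\bar\omega(t)b(t)-\delta x_k$. Lemma 3 now gives

$$
\mathbb E[y(\nu)+b(\nu)]\le\sum_\pi\bar p(\pi)\mathbb E[\tilde\ell(\pi)]+\delta x_k-\frac{x_k^2-1}{4\kappa M_k}+h(1/M_k).
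$$

Both $\delta x_k$ and $1/(4\kappa M_k)$ are at most $1/M_k\le h(1/M_k)$. This proves part 3.

*Part 4.* Consider the first term of (8). Expanding the square shows that its second moment, averaged over $\bar p$, is

$$
2\iint_{s<t<\zeta}\frac{Q(t)}{S(s)}\,dy(s)\,dy(t)\le2\int_0^\zeta\big(\bar y-y(s)\big)\Big(1+\frac{F(y(s))}{S(s)}\Big)dy(s). \tag{13}
$$

Here we used $Q(t)\le Q(s)=S(s)+F(y(s))$. For $s<t<\zeta$ we have $Q(s)\ge Q(t)>F(y(t))$, so $Q(s)\ge F(\bar y)$. Concavity of $F$ and (4) then give, with $F'$ the left derivative,

$$
S(s)\ge F(\bar y)-F(y(s))\ge F'(\bar y)\big(\bar y-y(s)\big)\ge\frac{F(\bar y)}{2x_k}\big(\bar y-y(s)\big).
$$

Thus (13) is at most $\bar y^2+4x_k\bar y$. This is at most $12x_k^2$, because $\bar y\le2x_k$.

The averaged second moment of the second term of (8) is at most

$$
x_k^2\sum_t\frac{\bar\omega(t)}{S(t-)\vee\delta}.
$$

For a group with one rule, the sum has a single term and is at most $1$. In general, (12) gives $\bar\omega(t)\le S(t-)-S(t)$, so the sum is at most

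$$
\int_0^1\frac{dv}{v\vee\delta}=1+2\log M_k.
$$

For both algorithms the sum is therefore at most $J$. The total is at most $2(12+J)x_k^2\le26Jx_k^2$. ∎

*Proof of Theorem 8.* Part 1 of Lemma 15 gives $Y_n\le3M$, so the algorithms are admissible by Lemma 13.

Keep the past and the outcome fixed, and now average over the group as well. Since $\sum_k\alpha_k^{\beta-1}\le\Gamma^{2-\beta}$, we have

$$
\sum_k\alpha_k(\Gamma\alpha_k)^{\beta-2}\le1,\qquad\text{and hence}\qquad\sum_k\frac{\alpha_k}{M_k}\le\frac2M.
$$

Concavity of $h$ gives $\sum_k\alpha_kh(1/M_k)\le2h(1/M)$. By part 4 and the choice of $\eta$,

$$
\eta\sum_\pi p_n(\pi)^\beta\,\mathbb E[\hat\ell_n(\pi)^2]\le\sum_k\frac{\alpha_kx_k^2}{8\kappa M(\Gamma\alpha_k)^{2-\beta}}\le\sum_k\frac{\alpha_kx_k^2}{8\kappa M_k}+\frac1{8\kappa M}.
$$

For the last step, groups with $M_k>1$ satisfy $M_k\le M(\Gamma\alpha_k)^{2-\beta}$, while groups with $M_k=1$ have $x_k=1$. By part 1,

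$$
\mathbb E[Y_n^2/a]\le\sum_k\frac{\alpha_kx_k^2}{8\kappa M_k}.
$$

The surplus in part 3 pays for both sums. Therefore

$$
\mathbb E\Big[1-V_n+Y_n+\frac{Y_n^2}a\Big]\le\mathbb E\Big[\langle p_n,\hat\ell_n\rangle-\eta\sum_\pi p_n(\pi)^\beta\hat\ell_n(\pi)^2\Big]+7h(1/M).
$$

Sum over the active trials and take full expectations. Apply Lemma 14, and then part 2 of Lemma 15. This gives (9) with $N=T$, $c=c'=1$ and

$$
D=\frac{\max\phi-\min\phi}{\eta}+7Th(1/M).
$$

The range of $\phi$ is $\log|\Pi|$ for CAP-E and at most $2\sqrt{|\Pi|}$ for CAP-T. Comparing with $M=1$ in (5) shows that $M\le T+1$, so $J=O(\log T)$ for CAP-E. In both cases, $D=O(mM+Th(1/M))$. Finally, $\mathtt{OPT}/a\le Th(1/M)$. Lemma 13 now gives

$$
\mathtt{REG}=O\big(mM+Th(1/M)\big)=O\big(\Psi_\kappa(m,T)\big).\qquad∎
$$

## Appendix D. Proof of Theorem 10

We first work in the time-constrained model with unit rewards. Without lowering its reward, we may assume that a policy uses only restart times $t\ge1$ and keeps starting trials until time $\tau$. Since nothing is observed before completion, it may choose each restart time at the start of the trial.

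Let $N\le\lceil\tau\rceil\le2\tau$ be the number of trials started before time $\tau$, and let $N_k$ be the number on arm $k$. The *overshoot* is $\sum_{n\le N}U_n-\tau$.

Let $P_0$ and $P_1$ be laws on $[1,\infty)$. In instance $0$, all arms have completion time law $P_0$. In instance $k\ge1$, arm $k$ has law $P_1$ instead. Write $\mathbb E^k$ for expectation in instance $k$.

**Lemma 16 (Testing Bound).** Let $K\ge2$ and $0<\Delta<\mu$. Suppose that, for all $t\in[1,\infty]$,

$$
\mathbb E_{P_0}[U(t)]\ge\mu,\qquad\mathbb E_{P_1}[U(t)]\ge\mathbb E_{P_1}[X]=\mu-\Delta,\qquad\mathrm{KL}(P_0\|P_1)\le\frac K{64\mu\tau}.
$$

Consider a policy whose expected overshoot is at most $\Delta\tau/(8\mu)$ in every instance. In some instance $k\ge1$, its expected reward is at least $\Delta\tau/(8\mu^2)-1$ below that of always running arm $k$ to completion.

*Proof.* Summing the conditional expected durations of the trials gives

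$$
\mu\,\mathbb E^0[N]\le\frac{9\tau}8,\qquad\mu\,\mathbb E^k[N]-\Delta\,\mathbb E^k[N_k]\le\tau+\frac{\Delta\tau}{8\mu}. \tag{14}
$$

Choose $k$ with $\mathbb E^0[N_k]\le9\tau/(8\mu K)$. By the chain rule and data processing, the divergence between the observed histories in instances $0$ and $k$ is at most

$$
\mathbb E^0[N_k]\,\mathrm{KL}(P_0\|P_1)\le\frac9{512\mu^2}.
$$

Pinsker's inequality gives

$$
\mathbb E^k[N_k]\le\frac{9\tau}{16\mu}+2\tau\cdot\frac3{32\mu}=\frac{3\tau}{4\mu}.
$$

By (14), the policy earns at most $\mathbb E^k[N]\le\tau/\mu+7\Delta\tau/(8\mu^2)$. By Wald's identity, running arm $k$ to completion earns at least

$$
\frac\tau{\mu-\Delta}-1\ge\frac\tau\mu+\frac{\Delta\tau}{\mu^2}-1.\qquad∎
$$

**Proof of part 1.** For $\kappa<1$, take $X_k\equiv1$ with Bernoulli rewards. The claim is then the $\Omega(\sqrt{K\tau})$ lower bound for $K$-armed bandits (Auer et al., 2002, Theorem 5.1).

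Let $\kappa\ge1$. Take $P_0(X>t)=t^{-1-1/\kappa}$ for $t\ge1$, which has mean $\mu=1+\kappa$. For any law with finite mean and any finite $t$,

$$
\mathbb E[U(t)]-\mathbb E[X]=\mathbb P(X>t)\big(\kappa t-\mathbb E[X-t\mid X>t]\big). \tag{15}
$$

Under $P_0$, this vanishes for all $t\ge1$. For $L\ge2$, define $P_1$ by

$$
\frac{dP_1}{dP_0}(x)=f(x)=1-\frac{(x\wedge L)-\mathbb E_{P_0}[X\wedge L]}{2L}\in\Big[\frac12,\frac32\Big].
$$

The function $f$ is nonincreasing, so $X$ and $f(X)$ have nonpositive covariance under $P_0(\cdot\mid X>t)$. Hence $\mathbb E_{P_1}[X\mid X>t]\le\mathbb E_{P_0}[X\mid X>t]$, and (15) is nonnegative under $P_1$.

Let $v=\mathrm{Var}_{P_0}(X\wedge L)$. We have

$$
\mathbb E_{P_0}[(X\wedge L)^2]=1+2\int_1^Lt^{-1/\kappa}\,dt,\qquad\mathbb E_{P_0}[X\wedge L]\le\mu,
$$

so $v\asymp Lh(1/L)$. Both $X\wedge L$ and $(X-L)_+$ are nondecreasing in $X$. Therefore

$$
\Delta=\frac{\mathrm{Cov}_{P_0}(X,X\wedge L)}{2L}\ge\frac v{2L}.
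$$

Moreover, $\mathrm{KL}(P_0\|P_1)\le\mathbb E_{P_0}[(f-1)^2]=v/(4L^2)$.

Let $M^*\ge1$ solve $KM^*=\tau h(1/M^*)$, and take $L=c_0M^*$ with a constant $c_0\ge2$. Then $\mathrm{KL}(P_0\|P_1)=O(K/(c_0\tau))$. Fix $c_0$ large enough to meet the condition of Lemma 16. By concavity, $h(1/L)\ge h(1/M^*)/c_0$. Since $\Psi_\kappa(K,\tau)\le2\tau h(1/M^*)$, we get $\Delta\tau=\Omega(\Psi_\kappa(K,\tau))$.

It remains to bound the overshoot. Let $r_n>0$ be the time remaining at the start of trial $n\le N$. The overshoot equals $\sum_{n\le N}(U_n-r_n)_+$. Since $U(t)\le(1+\kappa)X$ and $f\le3/2$, the $n$-th term has conditional mean $O((1+r_n)^{-1/\kappa})$. Successive values of $r_n$ differ by at least $1$. Hence the expected overshoot is

$$
O\Big(\sum_{j=1}^{\lceil\tau\rceil}j^{-1/\kappa}\Big).
$$

This is $O(\log\tau)$ for $\kappa=1$ and $O(\tau^{1-1/\kappa})$ for $\kappa>1$. In both cases it is $o(\Psi_\kappa(1,\tau))$. For $\tau\ge\tau_0$, Lemma 16 applies and proves the claim. ∎

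**Proof of part 2.** Let all arms be identical, with unit reward. The context is a uniformly random resource $i$, and the task consumes only that resource, at unit rate. The reset cost is $C(t)=\kappa A(t)$. Put $n=T/d$, and let $n_i$ be the number of tasks of type $i$. Set $B_i=n\,\mathbb E[X]$, so that $\mathtt{OPT}=T$.

First take $X\equiv1$. An admissible policy completes at most $n_i\wedge n$ tasks of type $i$, so its regret is at least $\frac d2\mathbb E|n_1-n|$. The binomial variable $n_1$ has variance $\sigma^2\ge n/2\ge1/2$ and fourth central moment at most $5\sigma^4$. Hölder's inequality gives $\mathbb E|n_1-n|\ge\sigma/\sqrt5$. The regret is thus $\Omega(\sqrt{dT})$. This settles $\kappa\le1$, and also $\kappa>1$ when $n$ is bounded by a constant.

Now let $\kappa>1$, $\mu=1+\kappa$ and $L=n^{\kappa/(1+\kappa)}\ge2\mu$. Let $X$ be the minimum of $L$ and a variable with the Pareto law $P_0$ above. Then

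$$
\mathbb P(X=L)=1/n,\qquad\mu_0:=\mathbb E[X]=\mu-\kappa L/n.
$$

By (15), every restart time in $[1,L)$ has expected cost $\mu$. We may replace restart times below $1$ by $0$.

Fix a resource $i$. Let $N_i$ count its tasks that are not skipped. Let $D_i$ count its tasks with restart time below $L$, including skipped ones. Let $E_i\ge0$ be its unspent budget. Computing the expected consumption gives

$$
\mu\big(n-\mathbb E[N_i]\big)=\mathbb E\Big[E_i+\frac{\kappa L}nD_i\Big]. \tag{16}
$$

Let $\mathcal E$ be the event that no task of type $i$ has $X=L$. Its probability is $(1-1/T)^T\ge1/4$. Given $\mathcal E$, the outcomes are still i.i.d. and $\mathbb E[n_i\mid\mathcal E]\le n$. A task of type $i$ that is run to completion then has mean cost

$$
\mu_1=\mu_0-\frac{L-\mu_0}{n-1}.
$$

Any other task of type $i$ has mean cost at most $\mu$, because $U(t)$ is nondecreasing in $X$. Since $\mu-\mu_1\le(\kappa+2)L/n\le3\kappa L/n$, we obtain

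$$
\mathbb E\Big[E_i+\frac{3\kappa L}nD_i\ \Big|\ \mathcal E\Big]\ge n(\mu_0-\mu_1)\ge L-\mu\ge\frac L2.
$$

Both $E_i$ and $D_i$ are nonnegative, so the right side of (16) is at least $L/24$. The reward is at most $\sum_iN_i$. Hence the regret is at least $dL/(24\mu)=\Omega(\Psi_\kappa(d,T))$. ∎

## Appendix E. Proof of Theorem 12

**Sufficiency.** Suppose that the integral diverges, and fix $\varepsilon\in(0,1)$. Since $C\ge C(1)>0$, the function

$$
F(t)=\varepsilon\exp\Big(\int_1^t\frac{ds}{1/\varepsilon+C(s)}\Big)
$$

reaches $1$ at a finite $L$ that does not depend on the arms. Let $Z$ have distribution function $F$ on $[1,L]$, with an atom $\varepsilon$ at $1$. Put

$$
L'=L+C(L),\qquad r=\sup_{k,\ 1\le t\le L}\frac{\mathbb E[V_k(t)]}{\mathbb E[U_k(t)]}\le1,\qquad\lambda=r\vee\varepsilon.
$$

Fix an arm, an outcome and $t\in[1,\infty]$, and let $\bar y=t\wedge X\wedge L$. If $Z>\bar y$, the restart times $t\wedge Z$ and $t$ give the same result. Otherwise $U(t\wedge Z)\le Z+C(Z)$. Integrating by parts as in Proposition 4,

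$$
\begin{aligned}
\mathbb E_Z\big[V(t\wedge Z)-\lambda U(t\wedge Z)\big]&\ge V(t)-\lambda\big(U(t)\wedge L'\big)+\lambda\int_1^{\bar y}F(s)\,ds-\int_{[1,\bar y]}(1+\lambda C)\,dF\\
&\ge V(t)-\lambda\big(U(t)\wedge L'\big)-\varepsilon\big(1+C(1)\big).
\end{aligned}
$$

The second step uses $(1+\lambda C)F'\le\lambda F$ on $(1,L)$. Since $\lambda\ge r$, the left side has nonpositive mean over the outcome. Summing over the trials of an arbitrary policy gives

$$
\mathtt{OPT}^\star(\tau)\le(r+\varepsilon)(\tau+L')+\varepsilon\big(1+C(1)\big)\lceil\tau\rceil.
$$

By uniform continuity of $C$, there is a finite grid in $[1,L]$ such that rounding a restart time up to the grid adds at most $\varepsilon$ to $U$. Some arm and grid point then have reward rate at least $r-\varepsilon$.

Sample each arm $\lceil\sqrt\tau\rceil$ times with restart time $L$. Then commit to the arm and grid point with the best empirical rate. On the grid, $1\le U\le L'$. Hoeffding's inequality and Wald's identity show that this policy earns at least $(r-\varepsilon)\tau-o(\tau)$, uniformly over all laws. Its regret is at most $\varepsilon(3+C(1))\tau+o(\tau)$. Since $\varepsilon$ is arbitrary, the minimax regret is $o(\tau)$.

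**Necessity.** Suppose that $I=\int_1^\infty dt/C(t)<\infty$. Define

$$
\Lambda(t)=C(1)\exp\Big(-\int_1^t\frac{ds}{C(s)}\Big),\qquad\bar F(t)=\frac{\Lambda(t)}{C(t)},\qquad\mu=1+C(1).
$$

Then $\bar F$ is continuous and nonincreasing, $\bar F(1)=1$, and $\Lambda'=-\bar F$.

For $L>1$, let $P_0$ have tail $\bar F$ on $[1,L]$ and put its remaining mass $\bar F(L)$ at $L+C(L)$. Obtain $P_1$ by moving half of that atom to $L$. Under either law, a restart time $t\in[1,L)$ has expected duration

$$
1+\int_1^t\bar F(s)\,ds+\Lambda(t)=\mu.
$$

A restart time $t\ge L$ has $U(t)\ge X$. Moreover, $\mathbb E_{P_0}[X]=\mu$ and $\mathbb E_{P_1}[X]=\mu-\Delta$, where

$$
\Delta=\frac{\Lambda(L)}2\ge\Delta_0:=\frac{C(1)e^{-I}}2.
$$

The divergence is $\mathrm{KL}(P_0\|P_1)=\bar F(L)\log2\le C(1)/C(L)$.

Replacing a restart time $t\ge L$ by $\infty$ loses no time, reward or information, so we may assume that the policy does so. Its overshoot is then at most $L+C(L)$. Since $I\ge(L-1)/C(L)$, this is at most $1+(1+I)C(L)$.

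Put $\varepsilon=\Delta_0/(16\mu(1+I))$. The function $C$ is continuous and unbounded, so for large $\tau$ we can choose $L$ with $C(L)=\varepsilon\tau$. For large $\tau$, the overshoot is then at most $\Delta\tau/(8\mu)$. The divergence condition of Lemma 16 holds for every $K\ge2\vee(64\mu C(1)/\varepsilon)$, a threshold that does not depend on $\tau$. For such $K$, the minimax regret is at least $\Delta_0\tau/(8\mu^2)-1$. ∎
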